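\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\p}{\mathbf{p}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Distilling the Hard-Label Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distillation, a ``teacher'' model supplies the labels from which a ``student'' learns. Cotter et al.\ (2021) bounded the student's excess risk when the teacher is close to a \emph{margin-preserving} transformation of the true class probabilities, and so explained why hard labels can be enough. Their proof rests on a uniform convergence lemma, obtained from Hoeffding's inequality for finite student classes and from the multiclass learning literature for infinite ones.

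We give a simpler proof that uses neither this lemma nor the results behind it. A Lipschitz inequality accounts for the teacher, and one exponential moment accounts for the sample. We recover the whole theorem, including its growth-function and Natarajan-dimension forms, with explicit constants and with one of its two hypotheses removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

The textbook account of empirical risk minimization says that, given enough data, every model's training error is close to its test error, so the model that looks best is nearly the best. This proves more than is needed. A learner can misjudge the error of every model and still choose well, provided that no bad model \emph{overtakes} the best one.

Cotter, Menon, Narasimhan, Rawat, Reddi and Zhou~\cite{Cotter} follow the textbook route in the main theorem of \emph{Distilling Double Descent}. The theorem concerns a student trained on fresh examples labeled by a fixed teacher. It bounds the student's excess risk by an estimation error, an approximation error, and the distance from the teacher to any sharpened version of the true class probabilities. We prove it in two steps:

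\begin{enumerate}
\item Observe that the margin by which a label trails the top label is a $1$-Lipschitz function of the probability vector. This replaces the truth by the teacher, for every classifier at once.
\item Play each student against the best student in the class. One that is worse on average is exponentially unlikely to win or tie on the sample, and it cannot be selected unless it does.
\end{enumerate}

Our contributions are: (i) a proof of the finite-class bound in a few lines, from Markov's inequality and $e^u\le 1+u+u^2$; (ii) a proof for general classes that is nearly as short, where the original appeals to an outside theorem; and (iii) the removal of the hypothesis that the transformation preserves the arg max. The techniques are classical, and we credit them in Section~\ref{sec:related}. What we add is the observation that the theorem needs nothing more. Section~\ref{sec:theory} states the result, and Appendix~\ref{app:proofs} proves it in full.

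\subsection{Illustration}

Suppose that the teacher gives hard labels and that there are only two students, one of which agrees with the teacher more often than the other, by an amount $\mu>0$. Give an example the score $g=1$ if only the better student agrees with the teacher, $g=-1$ if only the worse one does, and $g=0$ otherwise. Then $\E g=\mu$, so
\[
\E\, e^{-\mu g/2}\;\le\; 1-\mu^2/2+\mu^2/4\;=\;1-\mu^2/4 .
\]
The worse student can be selected only if the total score of the $n$ examples is at most $0$, that is, only if the product of the $n$ factors $e^{-\mu g/2}$ is at least $1$. This has probability at most $(1-\mu^2/4)^n$. We never estimated either student's risk, and the same calculation works for soft labels.

\section{Distillation and Risk Bounds}\label{sec:related}

Distillation was popularized as a way of compressing models~\cite{Bucilua,Hinton}. Menon et al.~\cite{Menon} and Dao et al.~\cite{Dao} analyze it by treating the teacher as an estimate of the class probabilities, while Xie et al.~\cite{Xie} study generalized linear and low-rank models. The theorem of~\cite{Cotter} differs in that the teacher may be far from the class probabilities. We know of no later proof of it, so the original is our point of comparison.

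Our first step is a version of the pointwise argument for plug-in classifiers; see~\cite[Theorem~2.2]{DGL}, and~\cite{Hsu} for several classes. The inequality that it yields also occurs partway through the proof in~\cite{Cotter}. Our second step eliminates bad hypotheses one at a time, as in the Occam's razor argument~\cite{Blumer}, by applying Chernoff's method~\cite{Chernoff} to a \emph{difference} of losses. This is familiar from work on fast rates, e.g.~\cite{Mehta}.

For infinite classes we use the second sample of Vapnik and Chervonenkis~\cite{VC}. Daniely et al.~\cite{Daniely}, whom the original proof cites, treat agnostic multiclass learning by passing to the second sample at the level of probabilities, with repeated use of Hoeffding's inequality. We instead pass to it inside an exponential moment, by Jensen's inequality. This device is also known; see e.g.~\cite{Panchenko,Portier}. The count in Lemma~\ref{lem:count} and its inductive proof are essentially Natarajan's~\cite{Natarajan}.

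\section{Comparing Students Suffices}\label{sec:theory}

We work in the setting of~\cite{Cotter}, writing $n$ for their $n^u$. Instances $x\in\cX$ have distribution $D_\cX$, and labels lie in $[m]$. The true class probabilities $\p^*(x)$ and the fixed teacher's predictions $\p^t(x)$ belong to the probability simplex $\Delta^m$. The 0-1 risk and the teacher-distilled risk of a classifier $h:\cX\to[m]$ are
\[
R(h)=\E_x\big[1-p^*_{h(x)}(x)\big],
\qquad
R^t(h)=\E_x\big[1-p^t_{h(x)}(x)\big].
\]
The Bayes classifier $h^*$ picks a largest coordinate of $\p^*(x)$. Given independent draws $S=(x_1,\dots,x_n)$ from $D_\cX$, the student $\hat h$ minimizes the empirical distilled risk over a class $\cH$. Equivalently,
\begin{equation}\label{eq:erm}
\hat h\ \text{ maximizes }\ \sum_{k=1}^n p^t_{h(x_k)}(x_k)\ \text{ over } h\in\cH .
\end{equation}
Ties may be broken in any way. All maps, including $(S,x)\mapsto\hat h(x)$, are assumed measurable.

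The original theorem allows $|\cH|$ to be replaced by a measure of capacity, which its proof takes to be the growth function and then the Natarajan dimension. Accordingly, let $N$ be the growth function at $2n$: the largest number of labelings that $\cH$ induces on a set of at most $2n$ instances.

\begin{theorem}[cf.\ {\cite[Theorem~1]{Cotter}}]\label{thm:main}
Suppose that $\phi:\Delta^m\to\Delta^m$ and $\p^\phi(x)=\phi(\p^*(x))$ satisfy
\begin{equation}\label{eq:margin}
\max_i p^*_i(x)-p^*_j(x)\;\le\;\max_i p^\phi_i(x)-p^\phi_j(x)
\qquad\text{for all } x\in\cX,\ j\in[m].
\end{equation}
For $\delta\in(0,1)$, take either
\[
\text{(a)}\quad \epsilon=2\sqrt{\frac{\log(|\cH|/\delta)}{n}}\quad\text{for finite }\cH,
\qquad\text{or}\qquad
\text{(b)}\quad \epsilon=\sqrt{\frac{8\log(N/\delta)}{n}}\quad\text{for any }\cH .
\]
Then, except on an event of probability at most $\delta$,
\[
R(\hat h)-R(h^*)\;\le\;
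\underbrace{\epsilon}_{\text{estimation}}
+\underbrace{\min_{h\in\cH}R^t(h)-\min_{h:\cX\to[m]}R^t(h)}_{\text{student approximation, }A}
+\underbrace{\E_x\big[\|\p^t(x)-\p^\phi(x)\|_1\big]}_{\text{teacher approximation, }T}.
\]
\end{theorem}

Part (a) is the bound displayed in~\cite{Cotter}, with the same $A$ and $T$, and part (b) is its capacity clause. Since $N\le|\cH|$, part (b) alone implies the entire original statement. We keep part (a) because its proof is the more elementary. Hard thresholding and temperature sharpening both satisfy~\eqref{eq:margin} (Appendix~\ref{app:examples}).

Three ingredients of the original proof disappear. (i) That proof carries the Bayes label $h^*(x)$ from $\p^*$ through $\p^\phi$ to $\p^t$, and to do so it assumes that $\phi$ preserves the arg max under a fixed tie-breaking rule. We compare only the \emph{values} of the maxima, so the assumption goes, along with the expansions into indicators and H\"older's inequality. (ii) It then converts $R^t$ into its empirical version and back, at the cost of a two-sided deviation bound over all of $\cH$. We bound the chance of a bad selection directly. (iii) It imports Hoeffding's inequality and a multiclass generalization bound. We use only Markov's inequality and, in part (b), Jensen's. The price is a leading constant of $2$ in part (a), where Hoeffding's inequality would give $\sqrt2$.

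\subsection{Illustration of Student Estimation Error}\label{sec:fast}

The shorter argument also retains information that uniform convergence discards. Take two equally likely instances, on which the teacher predicts $(1,0)$ and $(3/4,1/4)$, and let $\cH$ consist of the two constant classifiers. Their empirical risks fluctuate on the scale $n^{-1/2}$, so uniform convergence cannot certify a smaller estimation error. Yet the better student wins on every example, and is always selected.

More generally, suppose that $\cH$ is finite and $A=0$. Then the best student almost surely predicts one of the teacher's top labels, so it never loses on an example. A rival whose distilled risk is larger by $\mu$ must tie on all $n$ examples to be selected, which has probability at most $(1-\mu)^n$. Summing over rivals, as in~\cite{Blumer}, improves $\epsilon$ to $\log(|\cH|/\delta)/n$.

\section{Conclusions and Future Work}

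The hard-label bound rests on two facts: margins are Lipschitz, and a worse student rarely overtakes the best one. Like the original theorem, ours concerns exact minimization of the distilled 0-1 risk. Lemma~\ref{lem:transfer} below holds for every classifier, however it was trained, so only the second step would have to change for a student that minimizes a surrogate loss. It would be useful to have an equally short argument in that case.

\appendix

\section{Proofs}\label{app:proofs}

Besides Theorem~\ref{thm:main}, we will prove the following explicit form of~\cite[Corollary~1]{Cotter}. A class \emph{shatters} a set of instances if one can choose two distinct labels at each instance so that the class realizes every combination of these labels. Its \emph{Natarajan dimension} is the largest size of a shattered set.

\begin{corollary}\label{cor:natarajan}
If $\cH$ has Natarajan dimension $d$, then Theorem~\ref{thm:main} holds with
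\[
\epsilon=\sqrt{\frac{16\,d\log(mn)+8\log(1/\delta)}{n}} .
\]
\end{corollary}

We begin with the step that replaces the truth by the teacher.

\begin{lemma}\label{lem:transfer}
Under~\eqref{eq:margin}, every classifier $h$ satisfies $R(h)-R(h^*)\le R^t(h)-\min_{f:\cX\to[m]}R^t(f)+T$.
\end{lemma}

\begin{proof}
The margin $\rho_j(z)=\max_i(z_i-z_j)$ is $1$-Lipschitz for $\|\cdot\|_1$, being a maximum of such functions. Hence, by~\eqref{eq:margin},
\[
\rho_j(\p^*(x))\;\le\;\rho_j(\p^\phi(x))\;\le\;\rho_j(\p^t(x))+\|\p^t(x)-\p^\phi(x)\|_1 .
\]
Put $j=h(x)$ and average over $x$. Each risk is minimized by predicting a top label, so the margins of $\p^*$ and $\p^t$ average to $R(h)-R(h^*)$ and $R^t(h)-\min_f R^t(f)$, respectively.
\end{proof}

The second step uses two inequalities that can be read off from power series: $e^u\le1+u+u^2$ for $|u|\le1$ (as $\sum_{k\ge2}1/k!<1$), and $\cosh u\le e^{u^2/2}$ (as $(2k)!\ge2^kk!$).

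\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar h$ minimize $R^t$ over $\cH$, and for $h\in\cH$ set
\[
g_h(x)=p^t_{\bar h(x)}(x)-p^t_{h(x)}(x)\in[-1,1],
\qquad
\mu_h=\E_x\, g_h(x)=R^t(h)-R^t(\bar h)\in[0,1].
\]
Lemma~\ref{lem:transfer} gives $R(\hat h)-R(h^*)\le\mu_{\hat h}+A+T$, so it suffices to show that $\Pr(\mu_{\hat h}>\epsilon)\le\delta$. By~\eqref{eq:erm}, we have $\sum_k g_{\hat h}(x_k)\le0$.

\medskip\noindent
(a) For each fixed $h$, Markov's inequality and independence give
\[
\Pr(\hat h=h)\;\le\;\Pr\Big(\sum_k g_h(x_k)\le0\Big)
\;\le\;\Big(\E_x\, e^{-\mu_h g_h(x)/2}\Big)^n
\;\le\;\Big(1-\frac{\mu_h^2}{2}+\frac{\mu_h^2}{4}\Big)^n
\;\le\; e^{-n\mu_h^2/4}.
\]
Summing over those $h$ with $\mu_h>\epsilon$ gives at most $|\cH|e^{-n\epsilon^2/4}=\delta$.

\medskip\noindent
(b) Let $(x'_1,\dots,x'_n)$ be an independent copy of $S$, and put $v_k(h)=g_h(x'_k)-g_h(x_k)$. Since $\hat h$ depends only on $S$ and $\sum_k g_{\hat h}(x_k)\le0$, we have $n\mu_{\hat h}\le\E\big[\sum_k v_k(\hat h)\mid S\big]$.

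Draw independent uniform signs $\sigma_k$, and exchange $x_k$ with $x'_k$ whenever $\sigma_k=-1$. This preserves the joint law of the samples, and turns $\sum_k v_k(\hat h)$ into $\sum_k\sigma_k v_k(\hat h_\sigma)$, where $\hat h_\sigma$ is the student trained after the exchange. The vector $v(\hat h_\sigma)$ lies in $V=\{v(h):h\in\cH\}\subseteq[-2,2]^n$, which has at most $N$ elements and does not depend on $\sigma$. Applying Jensen's inequality, and then averaging over the signs, we get for $\lambda>0$
\[
\E\, e^{\lambda n\mu_{\hat h}}
\;\le\;\E\, e^{\lambda\sum_k v_k(\hat h)}
\;\le\;\E\sum_{w\in V}e^{\lambda\sum_k\sigma_k w_k}
\;=\;\E\sum_{w\in V}\prod_k\cosh(\lambda w_k)
\;\le\; Ne^{2n\lambda^2}.
\]
With $\lambda=\epsilon/4$, Markov's inequality gives $\Pr(\mu_{\hat h}>\epsilon)\le Ne^{2n\lambda^2-n\lambda\epsilon}=Ne^{-n\epsilon^2/8}=\delta$.
\end{proof}

As in~\cite{Cotter}, the statement presumes that $\min_{h\in\cH}R^t(h)$ is attained. If it is not, part (b) holds with an infimum: the argument works for any fixed $\bar h\in\cH$, and we may let $R^t(\bar h)$ decrease to the infimum.

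The theorem is now proved. For the corollary, it remains to count labelings.

\begin{lemma}[cf.\ \cite{Natarajan}]\label{lem:count}
Let $M=\binom m2$. If $F\subseteq[m]^s$ has Natarajan dimension at most $d$, then $|F|\le(1+Ms)^d$.
\end{lemma}

\begin{proof}
We induct on $s$. If $s=0$ or $d=0$, then $|F|\le1$. Otherwise, let $F'$ be the projection of $F$ onto the first $s-1$ coordinates. For $a<b$, let $F_{ab}\subseteq F'$ contain the vectors that extend to members of $F$ by both $a$ and $b$. The dimension of $F'$ is at most $d$. That of each nonempty $F_{ab}$ is at most $d-1$, because adding the last coordinate to a set shattered by $F_{ab}$ gives a set shattered by $F$. A vector with $r$ extensions lies in $1+\binom r2\ge r$ of these classes. So, with $B=1+M(s-1)$,
\[
|F|\;\le\;|F'|+\sum_{a<b}|F_{ab}|\;\le\;B^d+MB^{d-1}\;\le\;(B+M)^d=(1+Ms)^d. \qedhere
\]
\end{proof}

Hence $N\le(1+nm(m-1))^d\le(mn)^{2d}$, and Corollary~\ref{cor:natarajan} follows from Theorem~\ref{thm:main}(b).

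\subsection{Transformations that Preserve Margins}\label{app:examples}

The two examples in~\cite{Cotter} can be checked together. Given $z\in\Delta^m$, let $a$ be the index of a largest coordinate. Let $q=\phi(z)$ be either the indicator vector of $a$, or the probability vector proportional to $(z_j^\alpha)_j$ with $\alpha\ge1$. In both cases $q_j/q_a\le z_j/z_a\le1$ for every $j$. Summing over $j$ gives $q_a\ge z_a$, and therefore
\[
\rho_j(q)=q_a\Big(1-\frac{q_j}{q_a}\Big)\;\ge\;z_a\Big(1-\frac{z_j}{z_a}\Big)=\rho_j(z),
\]
which is~\eqref{eq:margin}.

\end{document}
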